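\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{The SSL Downstream Bound: A Short Proof with an Explicit Probe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-supervised learning (SSL) rests on the premise that a small pretraining
loss yields features on which a linear probe generalizes. Cabannes, Kiani,
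Balestriero, LeCun and Bietti made this premise a theorem in the kernel regime,
through a comparison of subspaces and vector and matrix concentration. We give a
self-contained proof made of two short computations. Completing a square
produces an explicit probe, and adding the test point to the normal equations
shows that ridge regression competes with it. The resulting bound holds at every
sample size, has no logarithmic factor, and needs one assumption fewer. A few
terms of the printed statements must be amended, as we show on two-point examples.
\end{abstract}

\section{Introduction}

Joint-embedding methods train a representation to agree on two augmentations of
the same input, while a second term keeps it from collapsing
\citep{chen2020,bardes2022}. The representation is then frozen, and a linear
probe is fitted to labeled data. Since the two stages minimize different losses
under different distributions, a theory of SSL has to explain why success in the
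first carries over to the second.

For kernel models, the main theorem of \citet{cabannes2023} gives such an
explanation (their Theorem~1, stated in full as their Theorem~4). It bounds the
downstream excess risk by a statistical term, of order $1/n$ up to logarithms,
plus a multiple of the pretraining excess loss. Its proof runs through thirteen
lemmas. It compares the learned subspace with the optimal one, and it analyzes
regression around the projection of the target on the learned subspace, using a
ridge bound for well-specified models and two Bernstein inequalities.

Most of this work disappears once that projection is replaced by a probe that
can be written down. This paper makes three \emph{contributions}.
\begin{enumerate}
\item We show that the errors of explicit probes can be read off the pretraining
loss by completing a square (Lemma~\ref{lem:transfer}).
\item We compare ridge regression with any fixed probe by means of its normal
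equations and one scalar inequality (Lemma~\ref{lem:ridge}). Bias, noise and
misspecification are handled together, without concentration.
\item We combine the two into a non-asymptotic form of the downstream theorem
(Theorem~\ref{thm:main}) and of its full version (Theorem~\ref{thm:master}).
Wherever one of our terms is larger than the printed one, a counterexample shows
that the printed one fails (Appendix~\ref{app:examples}).
\end{enumerate}
Beyond the spectral theorem, which is needed to state the result, we use only
linear algebra and the inequalities of Cauchy--Schwarz, Bessel and Jensen.

\paragraph{Related work.}
The reading of a contrastive loss as a low-rank approximation problem is due to
\citet{haochen2021}. \citet{saunshi2022} carried it over to linear function
classes, and \citet{balestriero2022} gave a spectral reading of VICReg. Building
a probe by integrating the representation against a function of the target is an
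idea found in \citet{tosh2021}. Our treatment of small representation dimensions
adapts the standard curvature argument for principal subspaces
\citep{vu2013,reiss2020}. Later analyses address other settings, such as
arbitrary encoders \citep{zhai2024} or whitened representations
\citep{luthra2026}; we know of no second proof of the theorem considered here.

On the regression side, we borrow the leave-one-out method and the bound on the
mean leverage from \citet{mourtada2022}, who treat well-specified models. The
closest result to Lemma~\ref{lem:ridge} is Theorem~2.2 of
\citet{vaskevicius2023}, which covers misspecified models, up to unspecified
constants, through average stability and the curvature of the loss; see also
\citet[Appendix~B.4]{park2025}. Our lemma is a variant of theirs, with a direct
derivation that gives the required constants. None of these results is used as a
black box.

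\section{Setup}

\paragraph{Pretraining.}
Let $\xi,\xi'$ be two conditionally i.i.d.\ augmentations of a random input in
$\X$, and let $\mu$ be their common law. We write $\langle\cdot,\cdot\rangle$ and
$\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$. The model is given
by a bounded measurable map $\varphi$ from $\X$ to a separable Hilbert space
$\cH$. Set $S\theta=\langle\theta,\varphi(\cdot)\rangle_\cH$ and $\Psi=S\cH$.
A parameter $\Theta=(\theta_j)\in\cH^k$ defines a representation
$\psi=(S\theta_j)_{j\le k}:\X\to\R^k$. For fixed $\beta,\lambda>0$, its loss
is\footnote{The factor $2$ in the penalty is the one that produces the operator
\eqref{eq:T}. \citet{cabannes2023} use it in their computations and omit it in
their statements, which only rescales $\lambda$. As in their Theorem~4, the
excess loss includes the penalty.}
\begin{equation}\label{eq:loss}
\cL_k(\Theta)=\beta\,\E\|\psi(\xi)-\psi(\xi')\|^2
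+\big\|\E[\psi(\xi)\psi(\xi)^\top]-I\big\|_F^2
+2\lambda\sum_{j\le k}\|\theta_j\|_\cH^2 .
\end{equation}
From now on $\Theta$ is an arbitrary output of pretraining, held fixed, and
\[
\Delta=\cL_k(\Theta)-\inf\cL_k,\qquad M=\sup_x\|\psi(x)\|.
\]

\paragraph{Downstream task.}
Let $(X,Y)\sim\rho$, with $f^*(x)=\E[Y\mid X=x]$ and
$\E[(Y-f^*(X))^2\mid X]\le\varepsilon^2$. Labels are real; vector labels are
covered in Appendix~\ref{app:conclude}. We write $\|\cdot\|_\rho$ and
$\|\cdot\|_\infty$ for the norms of $L^2(\rho_\X)$ and $L^\infty(\rho_\X)$. Given
$n$ i.i.d.\ samples and $\gamma>0$, the ridge probe is $f_n=w_n^\top\psi$, where
\[
w_n=\argmin_{w\in\R^k}\ \frac1n\sum_{i=1}^n\big(Y_i-w^\top\psi(X_i)\big)^2
+\gamma\|w\|^2 .
\]
With $\cR(f)=\E(Y-f(X))^2$ and $\Sigma=\E[\psi(X)\psi(X)^\top]$, its average
excess risk and effective dimension are
\[
\cE_n=\E[\cR(f_n)-\cR(f^*)]=\E\|f_n-f^*\|_\rho^2,\qquad
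k_e=\Tr\big(\Sigma(\Sigma+\gamma I)^{-1}\big)\le k .
\]

\section{Representation learning}

This section turns a small pretraining loss into a good probe.

\subsection{The spectral operator}

Augmentations act through the operator $T$ defined by
$\langle g,Tg'\rangle=\E[g(\xi)g'(\xi')]$, and the model acts through $K=SS^*$.
Following \citet{cabannes2023}, consider
\begin{equation}\label{eq:T}
T_\lambda=(1-\beta)I+\beta T-\lambda K^{-1},
\end{equation}
understood as a quadratic form on $\Psi\subset L^2(\mu)$. It has finitely many
positive eigenvalues $\lambda_1\ge\dots\ge\lambda_{k_\lambda}$, with orthonormal
eigenfunctions $f_i\in\Psi$ (Appendix~\ref{app:technical}). Put
\[
m=\min(k,k_\lambda),\qquad
s=\begin{cases}\lambda_{k+1}&\text{if }k<k_\lambda,\\
0&\text{if }k\ge k_\lambda,\end{cases}\qquad
\cF=\Span\{f_i\mid\lambda_i>s\},
\]
and define $\tilde T_\lambda$ on $\cF$ by
$\tilde T_\lambda f_i=(\lambda_i^2-s^2)^{1/2}f_i$. When $k\ge k_\lambda$, the
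space $\cF$ is the whole positive eigenspace, and $\tilde T_\lambda=T_\lambda$
on it.

\subsection{A probe in closed form}

For the ideal representation $\psi_i=\sqrt{\lambda_i}f_i$, a function $f\in\cF$
has coordinates $\langle\psi_i,T_\lambda^{-1}f\rangle$. We keep this formula for
every representation.

\begin{lemma}[Explicit probe]\label{lem:transfer}
For $f\in\cF$, define $w_f=(\langle\psi_j,T_\lambda^{-1}f\rangle)_{j\le k}$. Then
\[
\|f-w_f^\top\psi\|_\mu^2\le\|\tilde T_\lambda^{-1}f\|_\mu^2\,\Delta,
\qquad
\|w_f\|\le M\|T_\lambda^{-1}f\|_\mu .
\]
\end{lemma}

The proof is in Appendix~\ref{app:transfer}. The bound on $\|w_f\|$ holds however
badly $\psi$ is conditioned, which makes $w_f$ a suitable competitor for ridge
regression. This vector appears only in the analysis.

\section{Convergence analysis}

\subsection{Relating the two tasks}

We keep Assumptions~1 and~3 of \citet{cabannes2023}. The first limits the shift
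between augmented and downstream inputs, and the second aligns the target with
pretraining.

\begin{assumption}[Low expansion]\label{ass:shift}
There is a constant $c_r$ such that $\|g\|_\rho^2\le c_r\|g\|_\mu^2$ for all
$g\in\Psi$.
\end{assumption}

\begin{assumption}[Source condition]\label{ass:source}
The target $f^*$ is a linear combination of $f_1,\dots,f_{k_\lambda}$.
\end{assumption}

Their remaining assumption asks that certain projections of $f^*$ agree in
$L^2(\mu)$ and $L^2(\rho_\X)$. We do not need it.

\subsection{Generalization of the linear probe}

The statistical part of the proof holds for any bounded representation and any
bounded target.

\begin{lemma}[Competing with a fixed probe]\label{lem:ridge}
If $f^*$ is bounded and $n\gamma\ge7M^2$, then for every $w\in\R^k$,
\[
\cE_n\le\|f^*-w^\top\psi\|_\rho^2+\frac{2k_e\varepsilon^2}{n}
+\frac\gamma2\|w\|^2+\frac{4k_e}{n}\|f^*-w^\top\psi\|_\infty^2 .
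\]
\end{lemma}

For $w=w_f$, Lemma~\ref{lem:transfer} bounds the last two terms by
\begin{equation}\label{eq:remainder}
r_n(f)=\frac{\gamma M^2}{2}\|T_\lambda^{-1}f\|_\mu^2
+\frac{4k_e}{n}\Big(\|f^*\|_\infty+M^2\|T_\lambda^{-1}f\|_\mu\Big)^2,
\end{equation}
which is $O(1/n)$ when $n\gamma$ is constant. This leads to the main result,
proved in Appendix~\ref{app:downstream}.

\begin{theorem}[Downstream error]\label{thm:main}
Under Assumptions~\ref{ass:shift} and~\ref{ass:source}, for every $n\ge1$ and
every $\gamma>0$ with $n\gamma\ge7M^2$,
\begin{equation}\label{eq:main}
\cE_n\le\frac{2k_e\varepsilon^2}{n}+r_n(f^*)
+c_r\|T_\lambda^{-1}f^*\|_\mu^2\,\Delta+\mathbf 1_{k<k_\lambda}\|f^*\|_\rho^2 .
\end{equation}
If moreover $n\gamma=o(\log(n)^{1.1})$, then for all large enough $n$,
\begin{equation}\label{eq:original}
\cE_n\le\frac{2k_e\varepsilon^2}{n}+\frac{\log(n)^{1.1}}{n}\|f^*\|_\rho
+c_r\|T_\lambda^{-1}f^*\|_\mu^2\,\Delta+(k_\lambda-k)_+\|f^*\|_\rho^2 .
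\end{equation}
\end{theorem}

Inequality \eqref{eq:original} is Theorem~1 of \citet{cabannes2023}. It covers
their choice $\gamma=M^2\log(n)^{1+\delta}/n$ with $0<\delta<0.1$, and an
optimally tuned $\gamma$ can only lower the left-hand side. The one difference
is the factor $c_r$. Their main text omits it, and their full statement has
$2c_r$ in its place. Without such a factor the bound is false
(Example~\ref{ex:shift}).

Inequality \eqref{eq:main} has no transitory regime, so it can be averaged over
an independent pretraining sample. With $n\gamma$ constant it has no logarithm
either, an improvement that those authors anticipated.
Theorem~\ref{thm:master} in Appendix~\ref{app:master} gives the finer bound for
$k<k_\lambda$, and allows targets outside the positive eigenspace.

\section{Conclusion}

The downstream guarantee for kernel SSL follows from two facts about squares.
The pretraining loss controls the squared error of an explicit probe, and ridge
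regression does nearly as well as any fixed probe. The argument is indifferent
to how the representation was trained. Bounding $\Delta$ for a given algorithm,
the subject of Theorems~2 and~3 of \citet{cabannes2023}, is a separate question
that we have not revisited.

\appendix

\section{Mathematical details and the explicit probe}

\subsection{Technical details}\label{app:technical}

We recall what \eqref{eq:T} means. Since $\varphi$ is bounded,
$S:\cH\to L^2(\mu)$ is Hilbert--Schmidt. By its singular value decomposition,
$K$ is compact and injective on the closure $\overline\Psi$, the range of
$K^{1/2}$ is $\Psi$, and
\[
\langle g,K^{-1}g\rangle:=\|K^{-1/2}g\|_\mu^2
=\min\{\|\theta\|_\cH^2\mid S\theta=g\text{ in }L^2(\mu)\},\qquad g\in\Psi .
\]
With $T$ compressed to $\overline\Psi$, the operator $T_\lambda$ is a bounded
self-adjoint perturbation of $-\lambda K^{-1}$. It is therefore bounded above,
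with compact resolvent and form domain $\Psi$. So it has an orthonormal
eigenbasis in $\Psi$, and $k_\lambda<\infty$. Dropping the nonpositive
eigenvalues gives
\begin{equation}\label{eq:positive}
\langle g,T_\lambda g\rangle\le\sum_{i\le k_\lambda}\lambda_i\langle g,f_i\rangle^2,
\qquad g\in\Psi .
\end{equation}
Under Assumption~\ref{ass:shift}, elements of $\Psi$ that agree $\mu$-a.e.\ also
agree $\rho_\X$-a.e., so the choice of representatives is immaterial. Under
Assumption~\ref{ass:source}, $f^*$ lies in $\Psi$ and is thus bounded.

\subsection{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

Let $Cg=\sum_j\langle\psi_j,g\rangle\psi_j$, and let
$d_i=\|f_i-Cf_i/\lambda_i\|_\mu^2$ for $i\le k_\lambda$. The first two terms of
\eqref{eq:loss} equal $2\beta\sum_j\langle\psi_j,(I-T)\psi_j\rangle$ and
$\|C\|_{HS}^2-2\sum_j\|\psi_j\|_\mu^2+k$. Hence
\begin{equation}\label{eq:expand}
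\cL_k(\Theta)\ge k+\|C\|_{HS}^2-2\sum_{j\le k}\langle\psi_j,T_\lambda\psi_j\rangle,
\end{equation}
with equality when each $\theta_j$ has minimal norm. By \eqref{eq:positive} and
$\|C\|_{HS}^2\ge\sum_i\|Cf_i\|_\mu^2$,
\[
\cL_k(\Theta)
\ge k+\sum_{i\le k_\lambda}\big(\|Cf_i\|_\mu^2-2\lambda_i\langle f_i,Cf_i\rangle\big)
=k+\sum_{i\le k_\lambda}\lambda_i^2(d_i-1).
\]
By the equality case of \eqref{eq:expand}, the representation
$(\sqrt{\lambda_i}f_i)_{i\le m}$, padded with zeros, achieves the loss
$L_*=k-\sum_{i\le m}\lambda_i^2$. Therefore
\begin{equation}\label{eq:square}
\Delta\ge\cL_k(\Theta)-L_*
\ge\sum_{i\le m}\lambda_i^2d_i-\sum_{m<i\le k_\lambda}\lambda_i^2(1-d_i).
\end{equation}

If $k\ge k_\lambda$, the last sum is empty; Theorem~\ref{thm:main} needs only
this case. If $k<k_\lambda$, let $p_i$ be the squared norm of the projection of
$f_i$ on $\Span\{\psi_j\}$ in $L^2(\mu)$. Then $1-d_i\le p_i$ because $Cf_i$ lies
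in this span, and $\sum_ip_i\le k$ by Bessel's inequality. The last sum is thus
at most
\[
s^2\sum_{k<i\le k_\lambda}p_i\le s^2\sum_{i\le k}(1-p_i)\le s^2\sum_{i\le k}d_i .
\]
In both cases the right-hand side of \eqref{eq:square} is at least
$\sum_{i\le m}(\lambda_i^2-s^2)d_i\ge0$. As $\Theta$ is arbitrary, this also shows
that $\inf\cL_k=L_*$.

Now let $f=\sum_{\lambda_i>s}c_if_i$. Since
$w_f^\top\psi=CT_\lambda^{-1}f=\sum_ic_iCf_i/\lambda_i$, Cauchy--Schwarz gives
\[
\|f-w_f^\top\psi\|_\mu^2\le\Big(\sum_{\lambda_i>s}|c_i|\sqrt{d_i}\Big)^2
\le\Delta\sum_{\lambda_i>s}\frac{c_i^2}{\lambda_i^2-s^2}
=\|\tilde T_\lambda^{-1}f\|_\mu^2\,\Delta .
\]
Finally, $\|w_f\|=\|\E[\psi(\xi)\,(T_\lambda^{-1}f)(\xi)]\|\le
M\|T_\lambda^{-1}f\|_\mu$. \qed

\section{Control of the downstream error}\label{app:downstream}

\subsection{Proof of Lemma~\ref{lem:ridge}}

Draw an independent test point $(X_0,Y_0)\sim\rho$ and refit on all $n+1$ points:
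\[
z_i=\psi(X_i),\qquad A=n\gamma I+\sum_{i=0}^nz_iz_i^\top,\qquad
\bar w=A^{-1}\sum_{i=0}^nY_iz_i,\qquad h=z_0^\top A^{-1}z_0 .
\]
At the test point, denote the error of $f_n$, the error of $w$ and the noise by
\[
D=f^*(X_0)-z_0^\top w_n,\qquad b=f^*(X_0)-z_0^\top w,\qquad \eta=Y_0-f^*(X_0).
\]
All three are square integrable, and $\cE_n=\E D^2$.

\paragraph{The leverage.}
We have $A\succeq8z_0z_0^\top$ because $n\gamma\ge7\|z_0\|^2$. Evaluating both
quadratic forms at $A^{-1}z_0$ gives $h\ge8h^2$, so $0\le h\le1/8$. Next, work in
an eigenbasis of $\Sigma$, with eigenvalues $\nu_j$. Cauchy--Schwarz gives
$(A^{-1})_{jj}\ge1/A_{jj}$, so $\E(A^{-1})_{jj}\ge1/\E A_{jj}$ by Jensen. As the
$n+1$ points are exchangeable,
\begin{equation}\label{eq:leverage}
\E h=\frac{\E\Tr(I-n\gamma A^{-1})}{n+1}
\le\frac1{n+1}\sum_j\Big(1-\frac{n\gamma}{(n+1)\nu_j+n\gamma}\Big)
=\sum_j\frac{\nu_j}{(n+1)\nu_j+n\gamma}\le\frac{k_e}{n}.
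\end{equation}

\paragraph{The normal equations.}
Multiplying $\sum_{i=0}^n(Y_i-z_i^\top\bar w)z_i=n\gamma\bar w$ by $w-\bar w$
yields
\[
\sum_{i=0}^n(Y_i-z_i^\top\bar w)\,z_i^\top(w-\bar w)
=n\gamma\,\bar w^\top(w-\bar w)\le\frac{n\gamma}{4}\|w\|^2 .
\]
The summands have the same law, so the one with $i=0$ has mean at most
$\gamma\|w\|^2/4$. To compute it, subtract the normal equations of $w_n$ from
those of $\bar w$. This gives $A(\bar w-w_n)=(D+\eta)z_0$, whence
\[
Y_0-z_0^\top\bar w=(1-h)(D+\eta),\qquad z_0^\top(w-\bar w)=(1-h)D-b-h\eta .
\]
Given $X_0$ and the training sample, $h$, $D$ and $b$ are fixed and $\eta$ is
centered. Taking the mean of the product, we obtain
\begin{equation}\label{eq:normal}
\E\big[(1-h)^2D^2-(1-h)Db\big]
\le\E[h(1-h)\eta^2]+\frac\gamma4\|w\|^2 .
\end{equation}

\paragraph{A scalar inequality.}
For $0\le h\le1/8$,
\begin{equation}\label{eq:scalar}
D^2\le2\big[(1-h)^2D^2-(1-h)Db\big]+(1+4h)b^2 .
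\end{equation}
Indeed, the difference is the quadratic form
$(1-4h+2h^2)D^2-2(1-h)Db+(1+4h)b^2$, whose diagonal is positive and whose
determinant is $h(2-15h+8h^2)\ge0$. Combining \eqref{eq:normal} and
\eqref{eq:scalar},
\begin{equation}\label{eq:oracle}
\E D^2\le\E b^2+\frac\gamma2\|w\|^2+\E\big[h(2\eta^2+4b^2)\big].
\end{equation}
Since $h$ depends only on the inputs, the last term is at most
$(2\varepsilon^2+4\|f^*-w^\top\psi\|_\infty^2)\,\E h$, and \eqref{eq:leverage}
finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:conclude}

If $k<k_\lambda$, Lemma~\ref{lem:ridge} with $w=0$ gives \eqref{eq:main}. If
$k\ge k_\lambda$, then $f^*\in\cF$ and we take $w=w_{f^*}$. The function
$f^*-w^\top\psi$ lies in $\Psi$, so Assumption~\ref{ass:shift} and
Lemma~\ref{lem:transfer} give
$\|f^*-w^\top\psi\|_\rho^2\le c_r\|T_\lambda^{-1}f^*\|_\mu^2\Delta$. With
\eqref{eq:remainder}, this is \eqref{eq:main}.

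When $n\gamma=o(\log(n)^{1.1})$, we have $r_n(f^*)=o(\log(n)^{1.1}/n)$, so
\eqref{eq:original} follows if $\|f^*\|_\rho>0$. If $\|f^*\|_\rho=0$,
Lemma~\ref{lem:ridge} with $w=0$ gives $\cE_n\le2k_e\varepsilon^2/n$ directly.
\qed

\paragraph{Vector labels.}
For $Y\in\R^{d_y}$, ridge regression acts on each coordinate separately, with
the same $h$. Summing \eqref{eq:oracle} and the squared-norm bounds of
Lemma~\ref{lem:transfer} over coordinates gives the same results, with Euclidean
norms on labels and $\E[\|Y-f^*(X)\|^2\mid X]\le\varepsilon^2$.

\subsection{The full statement}\label{app:master}

For $l\le k_\lambda$, let $\Pi_l^\mu$ and $\Pi_l^\rho$ be the projections on
$\Span\{f_1,\dots,f_l\}$ in $L^2(\mu)$ and $L^2(\rho_\X)$, and let
$\Pi=\Pi^\mu_{k_\lambda}$. The costs of truncation and of distribution shift are
\[
\tau_l=\|f^*-\Pi_l^\rho f^*\|_\rho,\qquad
\sigma_l=\|\Pi_l^\rho f^*-\Pi_l^\mu f^*\|_\rho .
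\]
\citet{cabannes2023} also allow the condition $\|g\|_\rho\le\zeta(\|g\|_\mu)$ on
$\Psi$, for an increasing $\zeta$ with $\zeta(0)=0$. As $\Psi$ is a linear space,
this is no more general than Assumption~\ref{ass:shift}. Indeed, taking the
supremum over $\|g\|_\mu=x$ shows that the assumption holds, and that its best
constant satisfies
\begin{equation}\label{eq:zeta}
\sqrt{c_r}\,x\le\zeta(x)\qquad\text{for all }x\ge0 .
\end{equation}

\begin{theorem}\label{thm:master}
Suppose that Assumption~\ref{ass:shift} holds, that
$f^*\in L^\infty(\rho_\X)\cap L^2(\mu)$, and that $n\gamma\ge7M^2$. For every
$f\in\cF$,
\begin{equation}\label{eq:master}
\cE_n\le\frac{2k_e\varepsilon^2}{n}+r_n(f)
+\Big(\|f^*-f\|_\rho+\sqrt{c_r\Delta}\,\|\tilde T_\lambda^{-1}f\|_\mu\Big)^2 .
\end{equation}
In particular, keep $n\gamma$ constant, fix $\delta>0$, and put
$V_n=\big(2k_e\varepsilon^2+8M^2\log(n)^{1+\delta}\|f^*\|_\rho\big)/n$. For all
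large enough $n$, and any $\zeta$ as above,
\begin{align}
\cE_n&\le V_n+\min_{l\le m}\Big\{\tfrac43\tau_l^2+\tfrac43\sigma_l^2
+4\zeta^2\big(\|\tilde T_\lambda^{-1}\Pi_l^\mu f^*\|_\mu\sqrt\Delta\big)\Big\},
\label{eq:first}\\
\cE_n&\le V_n+\mathbf 1_{k<k_\lambda}\|f^*\|_\rho^2
+2c_r\|T_\lambda^{-1}\Pi f^*\|_\mu^2\,\Delta+2\|f^*-\Pi f^*\|_\rho^2 .
\label{eq:second}
\end{align}
In \eqref{eq:first}, indices with $\Pi_l^\mu f^*\notin\cF$, for which the inverse
is undefined, are left out.
\end{theorem}

\begin{proof}
For \eqref{eq:master}, apply Lemma~\ref{lem:ridge} to $w_f$, and bound
$\|f^*-w_f^\top\psi\|_\rho\le\|f^*-f\|_\rho+\sqrt{c_r}\|f-w_f^\top\psi\|_\mu$ by
Lemma~\ref{lem:transfer}.

If $\|f^*\|_\rho=0$, the choice $f=0$ gives $\cE_n\le V_n$. Otherwise, for each
fixed $f$, the first two terms of \eqref{eq:master} eventually sum to at most
$V_n$, because $r_n(f)$ is $O(1/n)$ and vanishes when $M=0$.
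For \eqref{eq:first}, take $f=\Pi_l^\mu f^*$, so that
$\|f^*-f\|_\rho^2=\tau_l^2+\sigma_l^2$ by Pythagoras, and use
$(x+y)^2\le\frac43x^2+4y^2$ together with \eqref{eq:zeta}.
For \eqref{eq:second}, take $f=0$ if $k<k_\lambda$. Otherwise take $f=\Pi f^*$ and
use $(x+y)^2\le2x^2+2y^2$.
\end{proof}

\subsection{Discussion}

Inequalities \eqref{eq:first} and \eqref{eq:second} are the two bounds of
Theorem~4 in \citet{cabannes2023}, without their additional nonnegative term
$64ka/n$. Their second bound allows $\psi$ to be obtained by truncating a
$k_\lambda$-dimensional representation. This is covered, since for $k<k_\lambda$
our proof gives \eqref{eq:second} without the term in $\Delta$. We read their
$\max(k-k_\lambda,0)$ as $(k_\lambda-k)_+$, in agreement with their Theorem~1.
Three other differences remain.
\begin{enumerate}
\item Their first bound has coefficient $1$ on $\tau_l^2$. It comes from a step
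of the form $\|u+v\|^2\le2\|u\|^2+\|v\|^2$, which does not hold in general.
With the other coefficients unchanged, $4/3$ is the smallest valid value
(Example~\ref{ex:truncation}).
\item Their second bound ends with $\|f^*-\Pi f^*\|_\mu$. Under the source
condition, this term and ours both vanish. Without it, the printed term is too
small, whether or not it is squared (Example~\ref{ex:truncation}).
\item Their first bound contains $4\sigma(l)^2$. The profile $\sigma(l)$ is
defined as a bound on $\sigma_l/\|f^*\|_\rho$, but their proof uses it as a bound
on $\sigma_l$. Inequality \eqref{eq:first} covers the latter reading, and the
former is false (Example~\ref{ex:profile}).
\end{enumerate}

\section{Examples}\label{app:examples}

All examples have two input points, noiseless labels, $k=1$ and no augmentation,
so that $T=I$. Given an orthonormal basis $f_1,f_2$ of $L^2(\mu)$ and numbers
$1>\lambda_1>\lambda_2\ge0$, the features
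$\varphi=(\sqrt{\lambda/(1-\lambda_i)}\,f_i)_{i=1,2}$ give
$T_\lambda f_i=\lambda_if_i$. Consider
\[
\psi_t=\sqrt{q_t}\,(f_1\cos t-f_2\sin t),\qquad
q_t=\lambda_1\cos^2t+\lambda_2\sin^2t .
\]
By the equality case of \eqref{eq:expand}, its loss is $1-q_t^2$, so its excess
loss is
\begin{equation}\label{eq:rotation}
\Delta_t=\lambda_1^2-q_t^2\le2\lambda_1(\lambda_1-\lambda_2)t^2 .
\end{equation}
For any $n$ and $\gamma$, the risk $\cE_n$ is at least the squared distance in
$L^2(\rho_\X)$ from $f^*$ to the span of the representation. We compare this
distance with the limit of each bound as $n\to\infty$.

\begin{example}[The shift constant]\label{ex:shift}
The factor $c_r$ cannot be removed from \eqref{eq:original}, whether
$T_\lambda^{-1}f^*$ is measured in $L^2(\mu)$ or in $L^2(\rho_\X)$.
\end{example}

\begin{proof}
Let $\mu=(1-p,p)$ with $0<p<1/4$, let $\rho_\X$ be uniform, and let $f_1,f_2$ be
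the normalized indicators of the two points. They are orthogonal in
$L^2(\rho_\X)$, with $\|f_1\|_\rho\le1$ and $\|f_2\|_\rho^2=c_r=1/(2p)>2$. Take
$\lambda_2=0$ and $f^*=f_1$. Then $k=k_\lambda=1$, and all three assumptions of
the original theorem hold. As $t\to0$, the squared distance from $f^*$ to
$\R\psi_t$ is $(c_r+o(1))t^2$. In either norm, \eqref{eq:rotation} gives
$\|T_\lambda^{-1}f^*\|^2\Delta_t\le2t^2$.
\end{proof}

\begin{example}[The truncation terms]\label{ex:truncation}
The coefficient of $\tau_l^2$ in \eqref{eq:first} cannot be lowered, even under
the source condition. The last term of \eqref{eq:second} cannot be replaced by
$\|f^*-\Pi f^*\|_\mu$ or by its square.
\end{example}

\begin{proof}
Let $\rho_\X=\mu$, so that $c_r=1$, $\zeta(x)=x$ and $\sigma_l=0$. Take
$f^*=t^{-1}f_1+3f_2$. Its squared distance to $\R\psi_t$ is
$(t^{-1}\sin t+3\cos t)^2$, which tends to $16$ as $t\to0$.

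If $\lambda_2>0$, the source condition holds and $\tau_1^2=9$. By
\eqref{eq:rotation}, the bound \eqref{eq:first} at $l=1$ with a coefficient
$\alpha$ on $\tau_1^2$ forces $16\le9\alpha+8\lambda_1/(\lambda_1+\lambda_2)$.
Letting $\lambda_2\uparrow\lambda_1$ gives $\alpha\ge4/3$.

If $\lambda_2=0$, then $k=k_\lambda$, $\|f^*-\Pi f^*\|_\mu=3$ and
$2\|T_\lambda^{-1}\Pi f^*\|_\mu^2\Delta_t\le4$. The two replacements would give
$16\le7$ and $16\le13$.
\end{proof}

\begin{example}[The robustness profile]\label{ex:profile}
In \eqref{eq:first}, the term $\frac43\sigma_l^2$ cannot be replaced by
$4\sigma_l^2/\|f^*\|_\rho^2$.
\end{example}

\begin{proof}
Let $\mu$ be uniform on $\{-1,1\}$, let $\rho_\X$ be the point mass at $1$, and
take $f_1=1$, $f_2(x)=x$ and $\lambda_2>0$. For $f^*=3f_2$ and $\psi=0$, the excess
risk is $9$. Here $\tau_1=0$, $\Pi_1^\mu f^*=0$ and $\sigma_1=\|f^*\|_\rho=3$, so
the modified bound would be at most $4$.
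\end{proof}

\end{document}
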